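\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,a4wide,hyperref}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{remark}[defi]{Remark}
\newtheorem{assum}[defi]{Assumption}
\newtheorem{prop}[defi]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[Sharp conditions for controlled jump diffusions]{Sharp Conditions for the First Variation of Controlled Jump Diffusions with Singular Drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a scalar equation with bounded Borel drift and unit Brownian noise. One bounded predictable control is added to the drift, and another multiplies a square-integrable pure-jump L\'evy martingale. We characterise, for each such martingale, the drifts for which the moment bound on the first variation that underlies the stochastic maximum principle holds uniformly in the control. For the class of bounded $\theta$-H\"older drifts, $0<\theta<1$, we give two exact tests on the small jumps: one for every drift and control to have a first variation, and one for every drift and control to have a unique solution. For jumps of stable index $\beta\in(1,2)$ they read $\theta>\beta-1$ and $\theta\ge\beta-1$. When they fail, we construct an infinite derivative at a prescribed initial point and two distinct strong solutions, respectively. We also prove a necessary maximum principle for smooth Lipschitz costs, which covers bounded threshold drifts with jumps of arbitrary activity. The results are applied to proportional reinsurance.
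\end{abstract}

\maketitle

\section{Introduction}

The stochastic maximum principle describes an optimal control through the sensitivity of the state to small perturbations. For a scalar equation with additive noise and smooth drift $b$, this sensitivity is the first variation
\[
\Phi_t=\frac{\partial X^x_t}{\partial x}=\exp\Big\{\int_0^tb'(X^x_s)\dd s\Big\},
\]
and the adjoint process is a conditional expectation weighted by $\Phi$. Brownian noise can give this expression a meaning when $b$ has no derivative. This effect goes back to Zvonkin \cite{Zv}, and it yields maximum principles for Brownian systems with irregular drifts \cite{BLKM,MT}.

Kameh, Bogso, Menoukeu Pamen and Shu \cite{KBMS} carried this approach over to jump diffusions. They apply It\^o's formula to a primitive of the drift, obtain a derivative-free expression for $\Phi$, and bound its moments \cite[Theorem 2.8]{KBMS}. Their drift is piecewise Lipschitz. Their jumps have finite activity and an exponential moment, and are not controlled. For smooth coefficients, control of the jumps has been part of the theory since Tang and Li \cite{TL}.

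Existing well-posedness results suggest that jumps should be harmless once a Brownian part is present. Xie and Zhang \cite[Theorem 2.1]{XZ} allow singular drifts and an arbitrary L\'evy measure, provided that the jump coefficient is a deterministic function with Sobolev regularity in the state. This does not include open-loop controls. Zhao \cite{Zh} treats Brownian equations with random H\"older drifts under Malliavin differentiability assumptions, which a general control need not satisfy. The counterexamples closest to ours use other mechanisms: pure-jump noise of index less than one \cite{TTW}, a random drift that cancels the Brownian motion \cite[Example 1]{Zh}, or time-dependent planar drifts that are bounded only in a negative H\"older norm \cite{HR}.

In this paper we determine how far the first-variation estimates of \cite{KBMS} extend for the equation
\begin{equation}\label{sde}
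X_t=x+\int_0^t\big(b(X_s)+u_s\big)\dd s+B_t+\int_0^t\alpha_s\dd L_s .
\end{equation}
Here $b$ is Borel with $|b|\le1$, $L$ is a square-integrable pure-jump L\'evy martingale, and $(u,\alpha)$ is predictable with values in $[-1,1]\times[0,1]$. If $\alpha$ is constant, the first variation exists and has all moments, with no further assumption (Theorem \ref{thm:reg}). If $\alpha$ is a control, there is an obstruction, and we identify it exactly.

Theorem \ref{thm:char} shows that the moment bound holds uniformly in the control if and only if a nonlocal transform of $b$ has finite one-sided variation. This is a criterion for each individual drift. Theorem \ref{thm:holder} gives necessary and sufficient conditions on the L\'evy measure under which all $\theta$-H\"older drifts and all controls have a first variation, or a unique solution. For jumps of index $\beta\in(1,2)$, uniqueness holds throughout this class exactly when $\theta\ge\beta-1$. Thus an additional noise can destroy the regularisation provided by $B$, and more active jumps require a \emph{smoother} drift. The dependence is opposite to that in the condition $\theta>1-\beta/2$ for uncontrolled stable noise \cite{Pr}. At $\theta=\beta-1$ the solution is unique, but its first variation can be infinite.

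Our starting point is the primitive argument of \cite{KBMS}, a form of the It\^o--Tanaka trick \cite{FGP}. We apply it along convex combinations of two solutions, as in Le Gall \cite{LG}. The compensator of the jumps leaves one term whose sign the controller can choose. A lower bound on occupation times, uniform in the control, shows that this term can be fully exploited. As in \cite{HR}, non-uniqueness is obtained by passing through infinitely many scales of separation in a summable time. Here the drift is fixed and autonomous, and the separation is produced by switching the jumps on and off.

In insurance terms, $\alpha$ is the retention in a proportional reinsurance contract. For one-sided claims, we find that the uniform moment bound holds for every bounded Borel drift if and only if the claims have finite variation.

Section \ref{sec:prel} sets up the problem and states the regularity results. Section \ref{sec:main} contains the main theorems and their proofs, and Section \ref{sec:app} applies them to specific claim processes. The preliminary and analytic estimates are proved in two appendices.

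\section{A motivating example and preliminary results}\label{sec:prel}

\subsection{Motivating example and problem formulation}

\subsubsection{Motivating example}
Let $X$ be the reserve of an insurer, and let $-L$ be its centred aggregate claims. Dividends and injections follow a fixed rule $b(X)$, for instance a threshold rule as in \cite{KBMS}. The insurer adjusts its net premium by $u_t$ and retains a fraction $\alpha_t$ of the claims. With a Brownian perturbation, the reserve satisfies \eqref{sde}. We ask which rules $b$ are compatible with every reinsurance policy.

\subsubsection{General problem formulation}
Let $B$ be a Brownian motion and $N$ an independent Poisson random measure with intensity $\nu(\mathrm dz)\dd t$. We use the usual augmentation $(\mathcal F_t)_{t\ge0}$ of their filtration. Throughout,
\[
\int z^2\,\nu(\mathrm dz)<\infty,\qquad L_t=\int_0^t\!\!\int z\,\widetilde N(\mathrm dz,\mathrm ds),\qquad b\text{ is Borel},\quad |b|\le1 .
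\]
The horizon $T>0$ is fixed, and controls are extended by zero beyond their interval of definition.

\begin{defi}
A control is a predictable process $(u,\alpha)$ with values in $[-1,1]\times[0,1]$. It is admissible if \eqref{sde} has a unique strong solution $X^x$ for every $x$. It is a step control if $\alpha$ takes finitely many values and is constant in time on each interval $(t_i,t_{i+1}]$ of a finite deterministic grid; $u$ is unrestricted. The first variation at $x$ is
\[
\Phi_t=\lim_{\delta\to0}\delta^{-1}\big(X_t^{x+\delta}-X^x_t\big),
\]
provided that this limit exists in probability, uniformly on $[0,T]$.
\end{defi}

The cost to be minimised is
\[
\mathcal J(u,\alpha)=\E\Big[\int_0^Tf(t,X_t,u_t,\alpha_t)\dd t+g(X_T)\Big],
\]
where $f$ and $g$ are $C^1$ with bounded first derivatives.

For $a\in[0,1]$ and bounded Borel $w$, put
\[
K_aw(x)=\int\!\!\int_0^{az}(az-v)\,w(x+v)\dd v\,\nu(\mathrm dz)=\int_\R k_a(v)\,w(x+v)\dd v .
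\]
By Taylor's formula,
\begin{equation}\label{taylor}
K_aF''(x)=\int\big\{F(x+az)-F(x)-azF'(x)\big\}\,\nu(\mathrm dz).
\end{equation}
The kernels satisfy $0=k_0\le k_a\le k_1\in L^1(\R)$, and $k_a(v)$ is continuous in $a$ for $v\ne0$. Moreover,
\begin{equation}\label{eta}
\sup_y\int_y^{y+r}k_1(v)\dd v\le\eta(r):=\int\min(z^2,r|z|)\,\nu(\mathrm dz)\longrightarrow0\quad\text{as }r\downarrow0 .
\end{equation}
The central object of the paper is
\[
h_a:=K_ab .
\]
Since $a\mapsto k_a$ is continuous in $L^1$, the function $(a,x)\mapsto h_a(x)$ is bounded and uniformly continuous. Define
\begin{equation}\label{var}
[b]_\nu:=\sup\sum_{i=1}^{l}\ \max_{a\in[0,1]}\big\{h_a(x_{i-1})-h_a(x_i)\big\},
\end{equation}
where the supremum is over all $l$ and all $x_0<\dots<x_l\le x_0+1$. Some statements use the following stronger condition, which makes both $[b]_\nu$ and $[-b]_\nu$ finite.

\begin{assum}\label{H}
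There is a measurable map $x\mapsto h'_\cdot(x)\in C[0,1]$ such that $h_a(y)-h_a(x)=\int_x^yh_a'(v)\dd v$ for all $a,x,y$, and
\[
\sup_y\int_y^{y+1}\max_a|h'_a(x)|\dd x<\infty .
\]
\end{assum}

\subsection{Regularity of the controlled equation}
The results of this subsection are proved in Appendix \ref{appA}. Let $\cZ$ be the convex set of processes
\[
Z_t=Z_0+\int_0^t\mu_s\dd s+B_t+\int_0^t\alpha_s\dd L_s,
\]
with $Z_0\in\R$ and predictable $\mu\in[-2,2]$, $\alpha\in[0,1]$. Convergence in $\cZ$ means convergence of $Z_0$ together with convergence of $(\mu,\alpha)$ in measure on $\Omega\times[0,T]$. It implies convergence in $\cS^2$, where $\|Y\|_{\cS^p}^p=\E\sup_{t\le T}|Y_t|^p$.

For a stopping time $\sigma$, we write $\E_\sigma$ and $\PP_\sigma$ for conditioning on $\mathcal F_\sigma$, on the event $\{\sigma<\infty\}$. The positive constants $C,c$ may change from line to line.

\begin{lemm}\label{lem:occ}
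There are $C,c>0$ and $r_0\in(0,1]$, depending only on $\nu$, such that for all $Z\in\cZ$, all stopping times $\sigma$ and all Borel $w\ge0$,
\begin{align}
\E_\sigma\int_\sigma^{\sigma+r^2}w(Z_s)\dd s&\le Cr\sup_y\int_y^{y+r}w(v)\dd v,&&0<r\le1,\label{up}\\
\E_\sigma\int_\sigma^{\sigma+r^2}w(Z_s)\dd s&\ge cr\int_{Z_\sigma}^{Z_\sigma+r}w(v)\dd v,&&0<r\le r_0.\label{low}
\end{align}
\end{lemm}

Since \eqref{low} compares two random measures, $w$ may depend there on an $\mathcal F_\sigma$-measurable parameter. For bounded Borel $w$ with primitive $W$, set
\begin{align*}
I_t(w,Z)={}&W(Z_t)-W(Z_0)-\int_0^tw(Z_s)\,(\mu_s\dd s+\mathrm dB_s)\\
&-\int_0^t\!\!\int\big\{W(Z_{s-}+\alpha_sz)-W(Z_{s-})\big\}\widetilde N(\mathrm dz,\mathrm ds).
\end{align*}
As $W$ is Lipschitz, Doob's inequality gives
\begin{equation}\label{Ibound}
\E_\sigma\sup_{s\le t}\big|I_{\sigma+s}(w,Z)-I_\sigma(w,Z)\big|^2\le C\|w\|_\infty^2\,t,\qquad t\le1 .
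\end{equation}
If $w\in C_b^1$, It\^o's formula and \eqref{taylor} give
\begin{equation}\label{ito}
I_t(w,Z)=\int_0^t\big(\tfrac12w+K_{\alpha_s}w\big)'(Z_s)\dd s .
\end{equation}

\begin{lemm}\label{lem:conv}
Let $w_k\to w$ almost everywhere with $\sup_k\|w_k\|_\infty<\infty$, and let $Z^k,Z\in\cZ$. If $Z^k\to Z$ in $\cS^2$, then $w_k(Z^k)\to w(Z)$ in $L^p(\Omega\times[0,T])$ for all $p<\infty$. If $Z^k\to Z$ in $\cZ$, then $I(w_k,Z^k)\to I(w,Z)$ in $\cS^2$.
\end{lemm}

Let $\varphi_n\ge0$ be a standard mollifier and $b_n=b*\varphi_n$. By \eqref{ito},
\begin{equation}\label{key}
A^n_t(Z):=\int_0^tb_n'(Z_s)\dd s=2I_t(b_n,Z)-2\int_0^t(h_{\alpha_s}*\varphi_n)'(Z_s)\dd s .
\end{equation}

\begin{lemm}\label{lem:A}
Let $p\ge1$.
\begin{itemize}
\item[(i)] If $[b]_\nu<\infty$, then $\E\exp\{p\sup_{s\le t\le T}(A^n_t(Z)-A^n_s(Z))\}$ is bounded uniformly in $n$ and $Z\in\cZ$.
\item[(ii)] Let $\cZ'$ consist of the elements of $\cZ$ with one given step process $\alpha$. Alternatively, let Assumption \ref{H} hold and take $\cZ'=\cZ$. Then $\E\exp\{p\sup_{t\le T}|A^n_t(Z)|\}$ is bounded uniformly in $n$ and $Z\in\cZ'$. For each $Z\in\cZ'$ there is a continuous process $A(Z)$ such that $A^{n_k}(Z^k)\to A(Z)$ in $\cS^p$ whenever $n_k\to\infty$ and $Z^k\to Z$ in $\cZ'$.
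\end{itemize}
\end{lemm}

\begin{thm}\label{thm:reg}
\leavevmode
\begin{itemize}
\item[(i)] Every step control is admissible. Its first variation exists at every $x$, equals $\exp A(X^x)$, and has finite moments of all real orders.
\item[(ii)] If $[b]_\nu<\infty$, every control is admissible. For each $p\ge1$ there is $C_p$, independent of the control, such that
\begin{equation}\label{lip}
\E\sup_{t\le T}|X^x_t-X^y_t|^p\le C_p|x-y|^p,\qquad x,y\in\R.
\end{equation}
\item[(iii)] Under Assumption \ref{H}, every control has at every $x$ the first variation
\begin{equation}\label{formula}
\Phi_t=\exp\Big\{2I_t(b,X^x)-2\int_0^th'_{\alpha_s}(X^x_s)\dd s\Big\}.
\end{equation}
The $\cS^p$ norms of $\Phi$ and $\Phi^{-1}$ are bounded uniformly in $x$ and the control, for each $p\ge1$.
\end{itemize}
\end{thm}

For finite $\nu$ and $\alpha=1$, the last term in \eqref{formula} removes the compensation of the jumps, and one recovers the form of the representation in \cite{KBMS}.

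\section{Sharp conditions and the maximum principle}\label{sec:main}

\subsection{Main results}
The first result is a converse to Theorem \ref{thm:reg}(ii).

\begin{thm}\label{thm:char}
For a Borel drift with $|b|\le1$, the following are equivalent.
\begin{itemize}
\item[(i)] $[b]_\nu<\infty$.
\item[(ii)] Every control is admissible, and \eqref{lip} holds for every $p\ge1$, uniformly in the control.
\item[(iii)] $\E[\log\Phi_t]$ is bounded above, uniformly over $t\le T$, initial points and step controls.
\end{itemize}
\end{thm}

In particular, if $[b]_\nu=\infty$, then no moment of $\Phi$ of positive order is uniformly bounded.

Next fix $\theta\in(0,1)$, and let $\cC^\theta$ be the set of globally $\theta$-H\"older functions with $|b|\le1$. Define
\begin{equation}\label{kappa}
m(r)=\int\min(z^2,r^2)\,\nu(\mathrm dz),\qquad \kappa_j=2^{j(1-\theta)}m(2^{-j}),\qquad V_J=\Big(1+\sum_{j=0}^J\kappa_j^2\Big)^{1/2}.
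\end{equation}

\begin{thm}\label{thm:holder}
Fix $\theta\in(0,1)$ and an initial point $x$.
\begin{itemize}
\item[(i)] If $\sum_j\kappa_j^2<\infty$, every $b\in\cC^\theta$ satisfies Assumption \ref{H}. Hence every control is admissible and has a first variation.
\item[(ii)] If $\sum_j\kappa_j^2=\infty$, there are $b\in\cC^\theta$, an admissible control with $u=0$ and $\alpha\in\{0,1\}$, and numbers $\delta_n\downarrow0$ such that
\[
\delta_n^{-1}\big(X_T^{x+\delta_n}-X^x_T\big)\longrightarrow+\infty\qquad\text{almost surely}.
\]
\item[(iii)] If $\sum_JV_J^{-1}=\infty$, every control is admissible for every $b\in\cC^\theta$.
\item[(iv)] If $\sum_JV_J^{-1}<\infty$, there are $b\in\cC^\theta$ and a control $(u,\alpha)$ with $\alpha\in\{0,1\}$ for which \eqref{sde} has two strong solutions starting from $x$. Almost surely, they do not coincide on any interval $[0,\varepsilon]$.
\end{itemize}
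\end{thm}

\begin{remark}\label{rem:u}
In (iv), $u$ serves only to keep the construction adapted to $(B,N)$. By Girsanov's theorem it can be absorbed into the Brownian motion. Pathwise uniqueness therefore also fails with $u=0$, in a filtration that may be larger than that of the new noise.
\end{remark}

Given a control with state $X$ and first variation $\Phi\in\cS^2$, evaluate the derivatives of $f$ along $(t,X_t,u_t,\alpha_t)$. The martingale representation theorem for $(B,N)$, see \cite{TL}, gives square-integrable predictable $Q,\varrho$ with
\[
\xi:=\Phi_Tg'(X_T)+\int_0^T\Phi_s\,\partial_xf\dd s=\E\xi+\int_0^TQ_s\dd B_s+\int_0^T\!\!\int\varrho_s(z)\,\widetilde N(\mathrm dz,\mathrm ds).
\]
The adjoint processes are
\[
P_t=\Phi_t^{-1}\Big(\E_t\xi-\int_0^t\Phi_s\,\partial_xf\dd s\Big),\qquad R_t(z)=\Phi_t^{-1}\varrho_t(z).
\]

\begin{thm}\label{thm:smp}
Let Assumption \ref{H} hold, and let $(\hat u,\hat\alpha)$ minimise $\mathcal J$. Then, $\PP\otimes\mathrm dt$-a.e.,
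\begin{equation}\label{smp}
(\partial_uf+P_t)(v-\hat u_t)+\Big(\partial_af+\int zR_t(z)\,\nu(\mathrm dz)\Big)(a-\hat\alpha_t)\ge0
\end{equation}
for all $(v,a)\in[-1,1]\times[0,1]$. If $\hat\alpha$ is a prescribed step process and only $u$ is optimised, then \eqref{smp} with $a=\hat\alpha_t$ holds without Assumption \ref{H}.
\end{thm}

\noindent\textbf{Proof strategy.} The negative statements are obtained in three steps.
\begin{enumerate}
\item For a mollified drift, we choose $\alpha$ to maximise the last term in \eqref{key}. Mollification is an average of translations, so one translate of the resulting path is at least as unstable for $b$ itself.
\item For a H\"older drift, we show that a distance $2^{-J}$ between two solutions needs a time of order $1/V_J$ to double. For a suitable lacunary drift, a feedback achieves this rate.
\item We concatenate these feedbacks. Accumulating them at a later time makes the derivative infinite. Accumulating them at time zero produces two solutions.
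\end{enumerate}

For $b\in\cC^\theta$, equation \eqref{sde} is pathwise an ordinary differential equation. Take Lipschitz functions $b^{(k)}$ decreasing uniformly to $b$. The solutions $X^{(k)}$ with drift $b^{(k)}$ and initial value $x+1/k$ decrease to the maximal solution, which is therefore adapted. The minimal solution is obtained in the same way. A solution that starts above a minimal solution stays above it. Put
\[
q_a(x,\delta)=\delta^{-1}\big(h_a(x)-h_a(x+\delta)\big),\qquad\delta>0,
\]
and note that $q_0=0$. Step 2 consists of the next two lemmas.

\begin{lemm}\label{lem:dist}
Let $b\in\cC^\theta$, let $X\le X'$ be adapted solutions for the same control, and put $D=X'-X$. There is a continuous adapted process $M$ with $M_0=0$ and
\begin{equation}\label{M}
\E_\sigma\sup_{s\le t}|M_{\sigma+s}-M_\sigma|^2\le Ct,\qquad t\le1,
\end{equation}
such that almost surely, on every interval $[s,t]$ where $D>0$,
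\begin{equation}\label{logD}
\log\frac{D_t}{D_s}=M_t-M_s+2\int_s^tq_{\alpha_v}(X_v,D_v)\dd v .
\end{equation}
For $r,\varepsilon\in(0,1]$, on the event $\{2^{-J-2}\le D_\sigma\le2^{-J+2}\}$,
\begin{equation}\label{freeze}
\PP_\sigma\Big(\sup_{s\le r^2}\Big|\log\frac{D_{\sigma+s}}{D_\sigma}\Big|\ge\varepsilon\Big)\le\frac C\varepsilon\,(r+r^2V_J).
\end{equation}
The constants depend only on $b$, $\theta$ and $\nu$.
\end{lemm}

\begin{lemm}\label{lem:sep}
Suppose that $\sum_j\kappa_j^2=\infty$. There are $b\in\cC^\theta$ with $|b|\le1/2$ and constants $C,J_0$ with the following property. Let $J\ge J'\ge J_0$ be integers and let $t\in(0,1]$. Let $X,X'$ be the minimal solutions starting from $y$ and $y+2^{-J}$, and put $D=X'-X$. Take $u=0$ and define recursively, on a grid of $[0,t]$,
\begin{equation}\label{feedback}
\alpha_s=\mathbf 1\{D_{t_i}>0,\ q_1(X_{t_i},D_{t_i})>0\},\qquad s\in(t_i,t_{i+1}].
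\end{equation}
The grid can be chosen, independently of $y$, so that
\begin{equation}\label{sep}
\PP\big(D_t<2^{-J'}\big)\le Ct+\frac Ct\sum_{j=J'}^J\frac1{V_j}.
\end{equation}
\end{lemm}

By conditioning, both lemmas also apply from any deterministic time $s$, with $\mathcal F_s$-measurable starting points.

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:char}]
Theorem \ref{thm:reg} gives (i)$\Rightarrow$(ii). Fatou's lemma and Jensen's inequality give (ii)$\Rightarrow$(iii).

Assume (iii). Set $r=\min(r_0,\sqrt T)$ and $t=r^2$, and fix $n$ and $y$. The function $G_n(a,x)=-K_ab_n'(x)$ is bounded and uniformly continuous, and $w_n:=\max_aG_n(a,\cdot)\ge0$. Choose a finite set $F\subset[0,1]$ and a grid of $[0,t]$. Construct
\[
Y=y+B+\int_0^\cdot\alpha_s\dd L_s
\]
by taking for $\alpha$ on $(t_i,t_{i+1}]$ the smallest maximiser of $G_n(\cdot,Y_{t_i})$ in $F$. If $F$ and the grid are fine enough, then
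\[
\E\int_0^tG_n(\alpha_s,Y_s)\dd s\ge\E\int_0^tw_n(Y_s)\dd s-1 .
\]
By \eqref{key}, \eqref{Ibound} and \eqref{low},
\begin{equation}\label{lowerA}
\E A^n_t(Y)\ge2cr\int_y^{y+r}w_n(x)\dd x-C,
\end{equation}
with constants independent of $n$ and $y$.

For each $v\in\R$, the process $Y-v$ solves \eqref{sde} with drift $b$, initial point $y-v$ and step control $(-b(Y_{s-}-v),\alpha_s)$. Thus (iii) and Theorem \ref{thm:reg}(i) give $\E A_t(Y-v)\le C$, where $C$ is the bound in (iii). Moreover,
\[
\E\int_0^t(b_n'*\varphi_k)(Y_s)\dd s=\int_\R\E A^k_t(Y-v)\,\varphi_n(v)\dd v .
\]
The process $\alpha$ is the same for all $v$, so Lemma \ref{lem:A}(ii) permits dominated convergence as $k\to\infty$. This yields $\E A^n_t(Y)\le C$. Comparing with \eqref{lowerA}, we obtain $\sup_{n,y}\int_y^{y+1}w_n<\infty$. Finally, for any partition as in \eqref{var},
\[
\sum_i\max_a\big\{K_ab_n(x_{i-1})-K_ab_n(x_i)\big\}\le\int_{x_0}^{x_0+1}w_n(x)\dd x .
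\]
Since $K_ab_n=h_a*\varphi_n\to h_a$ uniformly in $(a,x)$, assertion (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:holder}]
Part (i) is Lemma \ref{lem:LP}(iii) combined with Theorem \ref{thm:reg}.

\smallskip
\emph{Part (ii).} Take the drift of Lemma \ref{lem:sep} and $u=0$. Set $s_1=0$. Suppose that $\delta_1,\dots,\delta_{n-1}$ and a step control on $[0,s_n]$ have been chosen. Put
\[
t_n=2^{-n}\min(1,T,\delta_1,\dots,\delta_{n-1}),\qquad s_{n+1}=s_n+t_n .
\]
The first variation at time $s_n$ is positive by Theorem \ref{thm:reg}(i). Hence there is an integer $k\ge0$ such that
\[
\PP\big(X^{x+\delta}_{s_n}-X^x_{s_n}<2^{-k}\delta\big)\le2^{-n}
\]
for all sufficiently small $\delta>0$. Since $V_j\to\infty$, we can choose such a value $\delta_n=2^{-l}$, smaller than the previous ones, with
\[
l-n\ge J_0,\qquad \sum_{j=l-n}^{l+k}V_j^{-1}\le t_n^2 .
\]
On $(s_n,s_{n+1}]$ use the control of Lemma \ref{lem:sep} with $y=X^x_{s_n}$, $J=l+k$ and $J'=l-n$. The lower solution in that lemma is $X^x$, because step controls are admissible. By comparison, $D^n=X^{x+\delta_n}-X^x$ satisfies
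\begin{equation}\label{gain}
\PP\big(D^n_{s_{n+1}}<2^n\delta_n\big)\le C2^{-n}.
\end{equation}

Let $s_\infty=\lim s_n\le T$, and set $\alpha=0$ from $s_\infty$ on. This control is admissible. Indeed, the maximal and minimal solutions from any point agree on each $[0,s_n]$, and at $s_\infty$ because their difference is continuous. After $s_\infty$, identity \eqref{logD} and $q_0=0$ show that a difference of solutions can neither leave nor reach zero.

The process $D^n$ is $1$-Lipschitz in time, and $s_\infty-s_{n+1}\le\delta_n$. Outside the event in \eqref{gain}, we therefore have $D^n_{s_\infty}\ge(2^n-1)\delta_n$. By \eqref{M} and \eqref{logD},
\[
\PP\big(D^n_T<2^{-n/2}D^n_{s_\infty}\big)\le Cn^{-2}.
\]
The Borel--Cantelli lemma gives $D^n_T/\delta_n\to\infty$ almost surely.

\smallskip
\emph{Part (iii).} Let $D$ be the difference of the maximal and minimal solutions from the same point, and let $\sigma_J=\inf\{t:D_t=2^{-J}\}$. Apply \eqref{freeze} with $\varepsilon=\log2$ and $r^2=\varepsilon_0/V_J$. For a sufficiently small $\varepsilon_0>0$, independent of $J$,
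\[
\PP_{\sigma_J}\big(\sigma_{J-1}-\sigma_J\le\varepsilon_0/V_J\big)\le\tfrac12 .
\]
Consequently,
\[
\E e^{-\sigma_{J-1}}\le\tfrac12\big(1+e^{-\varepsilon_0/V_J}\big)\E e^{-\sigma_J}\le(1-c/V_J)\,\E e^{-\sigma_J}.
\]
Since $\sum_JV_J^{-1}=\infty$, iteration gives $\E e^{-\sigma_J}=0$ for every $J$. Thus $D\equiv0$.

\smallskip
\emph{Part (iv).} The hypothesis implies $\sum_j\kappa_j^2=\infty$, so we may again use the drift of Lemma \ref{lem:sep}. For $n\ge1$, let $s_n=2^{-n}$ and $t_n=8^{-n}$. Choose integers $J_0<J_1<J_2<\cdots$ such that
\[
\sum_{j\ge J_n-1}V_j^{-1}\le t_n^2 .
\]
We define the control on each block $(s_{n+1},s_n]$ directly from the noise, without reference to the other blocks.

At time $s_{n+1}$, start two auxiliary solutions $Y^n$ and $\widehat Y^n$ from $x+B_{s_{n+1}}$ and $x+B_{s_{n+1}}+2^{-J_{n+1}}$. Until $s_n'=s_{n+1}+t_n$, use Lemma \ref{lem:sep} with $J=J_{n+1}$ and $J'=J_n-1$. Then
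\[
\PP\big(\widehat Y^n_{s_n'}-Y^n_{s_n'}<2^{1-J_n}\big)\le Ct_n .
\]
The displacement $\chi_n=Y^n_{s_n'}-x-B_{s_n'}$ satisfies $\E\chi_n^2\le Ct_n$. For $s\in(s_n',s_n]$, set $\alpha_s=0$ and
\begin{align*}
Y^n_s&=x+B_s+\sgn(\chi_n)\big(|\chi_n|-\tfrac12(s-s_n')\big)^+,\\
u_s&=-b(Y^n_s)-\tfrac12\sgn(\chi_n)\,\mathbf 1\{s-s_n'<2|\chi_n|\}.
\end{align*}
Then $u$ is predictable, $|u|\le1$, and $Y^n$ solves the controlled equation. Continue $\widehat Y^n$ as the minimal solution. Consider the event
\[
E_n=\big\{Y^n_{s_n}=x+B_{s_n},\quad \widehat Y^n_{s_n}-Y^n_{s_n}\ge2^{-J_n}\big\}.
\]
Since $s_n-s_n'\ge2^{-n-2}$, its first condition fails with probability at most $C4^nt_n$. By \eqref{M} and \eqref{logD}, the distance is halved during $(s_n',s_n]$ with probability at most $C2^{-n}$. Hence $\PP(E_n^c)\le C2^{-n}$.

The blocks together define a predictable control. For almost every outcome there is $n_0$ such that $E_n$ occurs for all $n\ge n_0$. Fix such an outcome. The paths $Y^n$, $n\ge n_0$, join to form a solution $Y$ on $(0,s_{n_0}]$. As $Y_{s_n}=x+B_{s_n}\to x$, it solves \eqref{sde} from $x$. The minimal solution therefore satisfies $\underline X\le Y$.

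Let $X^{(k)}$ be the Lipschitz approximations of the maximal solution $\overline X$ introduced above. For fixed $k$, we have $X^{(k)}_{s_{n+1}}-Y_{s_{n+1}}\to1/k$ as $n\to\infty$. Thus $X^{(k)}_{s_{n+1}}\ge\widehat Y^n_{s_{n+1}}$ for all large $n$. Whenever this inequality holds and $n\ge n_0$, comparison and $E_n$ give
\[
X^{(k)}_{s_n}\ge\widehat Y^n_{s_n}\ge x+B_{s_n}+2^{-J_n},
\]
which is the same inequality for $n-1$. By downward induction, the last display holds for all $n\ge n_0$. Letting $k\to\infty$, we obtain
\[
\overline X_{s_n}-\underline X_{s_n}\ge2^{-J_n},\qquad n\ge n_0 .
\]
Both extremal solutions are adapted, so they are the required strong solutions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smp}]
Let $(\dot u,\dot\alpha)$ be the difference between an arbitrary control and $(\hat u,\hat\alpha)$. In the second case of the theorem, take $\dot\alpha=0$. Let $\varepsilon_k\downarrow0$. Denote by $X^k$ and $\widetilde X^k$ the solutions with drift $b_{n_k}$ for the optimal control and for its perturbation by $\varepsilon_k(\dot u,\dot\alpha)$. By the proof of Theorem \ref{thm:reg}, we can choose $n_k\to\infty$ so that both are within $\varepsilon_k^2$ in $\cS^2$ of the corresponding solutions with drift $b$. Variation of constants gives
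\[
\frac{\widetilde X^k_t-X^k_t}{\varepsilon_k}=e^{\bar A^k_t}\int_0^te^{-\bar A^k_s}(\dot u_s\dd s+\dot\alpha_s\dd L_s),\qquad
\bar A^k=\int_0^1A^{n_k}\big(X^k+\lambda(\widetilde X^k-X^k)\big)\dd\lambda .
\]
The right side is bounded in $\cS^1$ by Lemma \ref{lem:A}(ii). Hence $\widetilde X^k-X^k\to0$ in $\cS^1$, and also in $\cS^2$, since its drift part is bounded and its martingale part tends to zero in $\cS^2$. By Lemma \ref{lem:conv}, each interpolating process converges to $X$ in $\cZ$. Lemma \ref{lem:A}(ii) now gives $e^{\pm\bar A^k}\to\Phi^{\pm1}$ in every $\cS^p$.

The difference quotient of the states therefore converges in $\cS^1$ to $\Phi U$, where $U=\int_0^\cdot\Phi_s^{-1}(\dot u_s\dd s+\dot\alpha_s\dd L_s)$. Optimality implies
\[
0\le\E\Big[g'(X_T)\Phi_TU_T+\int_0^T\big(\partial_xf\,\Phi_tU_t+\partial_uf\,\dot u_t+\partial_af\,\dot\alpha_t\big)\dd t\Big].
\]
The martingale and finite-variation parts of $\Phi P$ and $U$ are square integrable. Integration by parts gives
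\[
\E\big[g'(X_T)\Phi_TU_T\big]=\E\int_0^T\Big(-\partial_xf\,\Phi_tU_t+P_t\dot u_t+\dot\alpha_t\int zR_t(z)\,\nu(\mathrm dz)\Big)\dd t .
\]
Substitution yields the integrated form of \eqref{smp}. Take the competing control equal to a rational point $(v,a)$ on an arbitrary predictable set, and to $(\hat u,\hat\alpha)$ elsewhere. This gives the pointwise form. In the second case, only the first component is changed.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dist}]
Average \eqref{key} over $Z=X+\lambda D$, $\lambda\in[0,1]$. On an interval where $D>0$, this gives
\[
\int_s^t\frac{b_n(X'_v)-b_n(X_v)}{D_v}\dd v=M^n_t-M^n_s+2\int_s^t\frac{K_{\alpha_v}b_n(X_v)-K_{\alpha_v}b_n(X'_v)}{D_v}\dd v,
\]
where $M^n=2\int_0^1I(b_n,X+\lambda D)\dd\lambda$. By Lemma \ref{lem:conv} and \eqref{Ibound}, $M^n$ converges in $\cS^2$, on every finite horizon, to a continuous process satisfying \eqref{M}. Passing to an almost surely convergent subsequence proves \eqref{logD}.

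For \eqref{freeze}, stop when $|\log(D_{\sigma+s}/D_\sigma)|$ first reaches $\varepsilon$. Until then $D\in[2^{-J-4},2^{-J+4}]$, so $|q_\alpha(X,D)|\le Q_J(X)$ in the notation of Lemma \ref{lem:LP}. By \eqref{M}, \eqref{up} and Lemma \ref{lem:LP}(ii), the expected supremum of the stopped absolute logarithm is at most
\[
Cr+Cr^2(V_J+r^{\theta-1})\le C(r+r^2V_J).
\]
Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Take $b$ and $c_1$ from Lemma \ref{lem:lac}. Call a time $s$ \emph{$j$-good} if $D_s>0$ and $q_1(X_s,D_s)\ge c_1V_j$.

We first show that there is $c_2>0$ such that, for all large $j$, with $r=1/V_j$ and for any control,
\begin{equation}\label{good}
\E_\sigma\big|\{s\in[\sigma,\sigma+r^2]:s\text{ is $j$-good}\}\big|\ge c_2r^2\quad\text{on }\{2^{-j-2}\le D_\sigma\le2^{-j+2}\}.
\end{equation}
By Lemma \ref{lem:lac} and \eqref{low}, the conditional expected time in this interval during which $q_1(X_s,D_\sigma)\ge2c_1V_j$ is at least $2c_2r^2$, for some $c_2>0$. By Lemma \ref{lem:LP}(i), there is $\varepsilon\in(0,1]$, independent of $j$, such that all these times are $j$-good if $|\log(D_s/D_\sigma)|<\varepsilon$ throughout the interval. By \eqref{freeze}, this last condition fails with probability at most $2C/(\varepsilon V_j)$. This is less than $c_2$ for large $j$, which proves \eqref{good}.

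Now use the feedback \eqref{feedback}. Identity \eqref{logD} becomes
\[
\log D_s=-J\log2+\Gamma_s+M_s-\mathcal E_s,
\]
where
\[
\Gamma_s=2\int_0^sq_1^+(X_v,D_v)\dd v,\qquad \mathcal E_s=2\int_0^s(q_1^+-\alpha_vq_1)(X_v,D_v)\dd v
\]
are nondecreasing. Let $\rho$ be the first time at which $|M|+\mathcal E=\log2$. Up to $\rho$ we have $D\ge2^{-J-1}$. On this range $q_1$ is bounded and uniformly continuous. For $v\in(t_i,t_{i+1}]$,
\[
0\le(q_1^+-\alpha_vq_1)(X_v,D_v)\le\big|q_1(X_v,D_v)-q_1(X_{t_i},D_{t_i})\big| .
\]
Thus $\E\mathcal E_{t\wedge\rho}$ tends to zero with the mesh, uniformly in $y$. For a sufficiently fine grid, \eqref{M} gives $\PP(\rho\le t)\le Ct$.

For $J'-1\le j\le J$, let $\tau_j$ be the first time at which $\Gamma=(J-j)\log2$, and let $\zeta_j=\tau_j\wedge\rho\wedge t$. Then $\zeta_J=0$. Fix $j\ge J'$ and put $r=1/V_j$. On $[\zeta_j,\zeta_{j-1})$ we have $2^{-j-1}\le D\le2^{-j+2}$. On this interval $\Gamma$ increases by at most $\log 2$, so the $j$-good times have total length at most $C/V_j$.

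Let $n_j$ be the number of integers $i\ge0$ with $\zeta_j+ir^2<\zeta_{j-1}$. Apply \eqref{good} at each of these stopping times and sum. The last interval overshoots $\zeta_{j-1}$ by at most $r^2$, so
\[
c_2\,\E[\zeta_{j-1}-\zeta_j]\le c_2r^2\,\E n_j\le C/V_j+r^2\le C/V_j .
\]
Summing over $j$ and applying Markov's inequality gives
\[
\PP(\zeta_{J'-1}=t)\le\frac Ct\sum_{j=J'}^JV_j^{-1}.
\]
If $\zeta_{J'-1}<t<\rho$, then $\Gamma_t\ge(J-J'+1)\log2$, and hence $D_t\ge2^{-J'}$. This proves \eqref{sep}.
\end{proof}

\section{Application}\label{sec:app}

We return to the reinsurance model. The first proposition covers bounded threshold rules, and identifies the exact replacement for finite activity when the rule is only measurable and the claims are one-sided.

\begin{prop}\label{prop:ex}
Assumption \ref{H}, and hence the maximum principle \eqref{smp}, holds in each of the following cases.
\begin{itemize}
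\item[(i)] The variation of $b$ on unit intervals is uniformly bounded. This includes bounded piecewise Lipschitz drifts.
\item[(ii)] $\int|z|\,\nu(\mathrm dz)<\infty$.
\item[(iii)] $\nu(\mathrm dz)=z^{-2}\mathbf 1_{\{|z|\le1\}}\dd z$.
\end{itemize}
If $\nu$ is carried by a half-line with endpoint $0$ and $\int|z|\,\nu(\mathrm dz)=\infty$, there is a continuous $b$ with $|b|\le1$ and $[b]_\nu=\infty$.
\end{prop}

\begin{proof}
In case (i), $h_a'(x)=\int k_a(y-x)\dd b(y)$. This is dominated by $\int k_1(y-x)\,|\mathrm db|(y)$, whose integrals over unit intervals are uniformly bounded. Dominated convergence gives continuity in $a$ for almost every $x$.

In case (ii), let $\tilde b$ be a primitive of $b$. Then
\begin{equation}\label{hprime}
h_a'(x)=\int\big\{\tilde b(x+az)-\tilde b(x)-az\,b(x)\big\}\,\nu(\mathrm dz)
\end{equation}
is bounded and continuous in $a$.

In case (iii), formula \eqref{hprime} holds for smooth $b$ and gives
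\[
\partial_ah_a'(x)=\mathrm{p.v.}\!\int_{-a}^ab(x+y)\,\frac{\mathrm dy}{y}.
\]
These truncated Hilbert transforms are bounded on $L^2$ uniformly in $a$. Also $\max_a|h'_a|\le\int_0^1|\partial_ah'_a|\dd a$. Thus $b\mapsto h'$ is bounded from $L^2([y-1,y+2])$ to $L^1([y,y+1];C[0,1])$, uniformly in $y$. Approximation by $b_n$ proves the assertion.

For the last statement, \eqref{taylor} shows that $K_1$ multiplies $e^{i\xi x}$ by
\begin{equation}\label{symbol}
\widehat k(\xi)=\xi^{-2}\int(1-e^{i\xi z}+i\xi z)\,\nu(\mathrm dz).
\end{equation}
If $\nu$ is one-sided, Fatou's lemma gives
\[
\xi\,|\operatorname{Im}\widehat k(\xi)|=\int\big|z-\xi^{-1}\sin(\xi z)\big|\,\nu(\mathrm dz)\longrightarrow\infty\quad\text{as }\xi\to\infty.
\]
The variation of $K_1\cos(\xi\,\cdot)$ on $[0,1]$ is therefore unbounded. By the uniform boundedness principle, some continuous $b$ with $|b|\le1$ makes the variation of $h_1$ on $[0,1]$ infinite. As $h_1$ is bounded, its negative variation is infinite too.
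\end{proof}

Thus symmetric and one-sided Cauchy-type jumps behave differently, although they have the same activity.

\begin{prop}\label{prop:stable}
Let $1<\beta<2$ and $0<\theta<1$.
\begin{itemize}
\item[(i)] Let $\nu(\mathrm dz)=|z|^{-1-\beta}\mathbf 1_{\{|z|\le1\}}\dd z$, and let $b$ have compact support. Then $[b]_\nu<\infty$ if and only if the Riesz potential $|\cdot|^{1-\beta}*b$ has locally bounded variation.
\item[(ii)] Suppose that $\nu(\{|z|>r\})\asymp r^{-\beta}\log^\gamma(1/r)$ as $r\downarrow0$, with $\gamma\in\R$. Every control is admissible for every $b\in\cC^\theta$ if and only if
\[
\theta>\beta-1,\qquad\text{or}\qquad\theta=\beta-1\ \text{ and }\ \gamma\le\tfrac12 .
\]
In addition, all first variations exist if and only if
\[
\theta>\beta-1,\qquad\text{or}\qquad\theta=\beta-1\ \text{ and }\ \gamma<-\tfrac12 .
\]
\end{itemize}
\end{prop}

\begin{proof}
(i) Substitute $y=az$ in \eqref{taylor}. The Lipschitz constant of $h_a-a^\beta h_1$ is at most $2a^\beta\int_{a<|y|\le1}|y|^{-\beta}\dd y\le C$. Hence $[b]_\nu<\infty$ exactly when the compactly supported function $h_1$ has bounded variation. Moreover,
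\[
k_1(v)=\Big(\frac{|v|^{1-\beta}}{\beta(\beta-1)}-\frac1{\beta-1}+\frac{|v|}\beta\Big)\mathbf 1_{\{|v|\le1\}},
\]
which differs from a multiple of $|v|^{1-\beta}$ by a Lipschitz function on $\R$.

(ii) We have $m(r)=2\int_0^rs\,\nu(\{|z|>s\})\dd s$, so $\kappa_j\asymp2^{j(\beta-1-\theta)}j^\gamma$. If $\theta=\beta-1$ and $\gamma>-1/2$, then $V_J\asymp J^{\gamma+1/2}$. Both assertions follow from Theorem \ref{thm:holder}.
\end{proof}

The condition in (i) is a local form of bounded fractional variation of order $\beta-1$, in the sense of Comi and Stefani \cite{CS}. For (ii), a direct estimate of \eqref{hprime} would require $\int_{|z|\le1}|z|^{1+\theta}\nu(\mathrm dz)<\infty$. At $\theta=\beta-1$ this means $\gamma<-1$. The exact range $\gamma<-1/2$ is larger because different frequencies of the drift contribute almost orthogonally.

\section{Concluding remarks}

For equation \eqref{sde} with a constant jump amplitude, the first variation and the necessary maximum principle require neither piecewise Lipschitz regularity nor finite activity. With a controlled amplitude, the exact condition for uniform moment bounds is $[b]_\nu<\infty$. Over H\"older classes, differentiability and uniqueness have two different exact thresholds.

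The results concern a scalar state, a bounded drift and a constant Brownian coefficient. They do not include the unbounded drift component or the quadratic costs allowed in \cite{KBMS}. The controls in Theorem \ref{thm:holder} depend on the initial point, and we do not assert that they are optimal for a deterministic cost. We also leave two questions open. The first is whether Theorem \ref{thm:holder}(iv) holds with $u=0$ in the filtration of the noise; see Remark \ref{rem:u}. The second is which drifts with $[b]_\nu<\infty$, outside Assumption \ref{H}, have a first variation for every control.

\appendix

\section{Proof of the preliminary results}\label{appA}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
By conditioning and translation, we may take $\sigma=0$ and $Z_0=0$. Put $t=r^2$, so that $\E Z_s^2\le Cr^2$ for $s\le t$.

Let $w\ge0$ be smooth with compact support, and set $S=\sup_y\int_y^{y+r}w$. Let $F''=w$ and $F(0)=F'(0)=0$. Then $|F'(y)|\le S(1+|y|/r)$ and $F(y)\le S(|y|+y^2/r)$. Since $K_aw\ge0$, It\^o's formula gives
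\[
\tfrac12\E\int_0^tw(Z_s)\dd s\le\E F(Z_t)+2\E\int_0^t|F'(Z_s)|\dd s\le CrS .
\]
In particular, the expected occupation measure is absolutely continuous. Truncation and mollification do not increase $S$, so Fatou's lemma gives \eqref{up} for Borel $w$.

For \eqref{low}, it suffices to consider smooth $w\ge0$ supported in $[0,r]$. Let $(\mathsf H_v)$ be the Brownian semigroup and $U(s,y)=\int_0^{t-s}\mathsf H_vw(y)\dd v$. Then
\[
\partial_sU+\tfrac12\partial_y^2U=-w,\qquad \partial_y^2U=2(\mathsf H_{t-s}w-w)\ge-2w .
\]
Also $|\partial_yU|\le2\|w\|_1$ and $U(0,0)\ge cr\|w\|_1$. It\^o's formula, \eqref{up} and \eqref{eta} yield
\begin{align*}
\E\int_0^tw(Z_s)\dd s&\ge U(0,0)-4r^2\|w\|_1-2\E\int_0^tK_1w(Z_s)\dd s\\
&\ge\big(c-4r-C\eta(r)\big)\,r\|w\|_1 .
\end{align*}
This proves \eqref{low} for sufficiently small $r_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conv}]
By \eqref{up}, $\E\int_0^T|v(Z_s)|\dd s\le C\|v\|_{L^1}$ for all Borel $v$ and all $Z\in\cZ$. By tightness we may restrict the state to a bounded interval. There $w_k\to w$ in $L^1$, and $w$ can be approximated in $L^1$ by bounded continuous functions, for which the first assertion is immediate. This proves the first assertion.

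For the second, normalise the primitives to vanish at zero. Then $W_k\to W$ locally uniformly, with a common Lipschitz constant. The terms $W_k(Z^k)$ therefore converge in $\cS^2$. The drift and Brownian integrals converge by the first assertion. The jump integrands are bounded by $C|z|$ and converge in measure for each $z$. Dominated convergence and Doob's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:A}]
We use a standard John--Nirenberg argument; see \cite{Le}. Suppose that a continuous adapted process $\Xi$, with $\Xi_0=0$, satisfies
\begin{equation}\label{JN}
\E_\sigma\sup_{s\le t}|\Xi_{\sigma+s}-\Xi_\sigma|\le C\sqrt t,\qquad t\le1,
\end{equation}
at every stopping time. Choose $t$ with $Cp\sqrt t\le e^{-2}$. The conditional probability of $k$ successive displacements of size $1/p$ in an interval of length $t$ is at most $e^{-2k}$. Hence
\[
\E_\sigma\exp\Big\{p\sup_{s\le t}|\Xi_{\sigma+s}-\Xi_\sigma|\Big\}\le\sum_{k\ge0}e^{k+1-2k}.
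\]
Iteration bounds $\E\exp\{p\sup_{s\le T}|\Xi_s|\}$ in terms of $p$, $C$ and $T$ only.

(i) Let $w_n=\max_a\{-(h_a*\varphi_n)'\}$. Mollification does not increase \eqref{var}. Taking Riemann sums gives $\int_y^{y+1}w_n\le[b]_\nu$. By \eqref{Ibound} and \eqref{up}, the process $\Xi=2I(b_n,Z)+2\int_0^\cdot w_n(Z_s)\dd s$ satisfies \eqref{JN}, uniformly in $n$ and $Z$. By \eqref{key}, its increments dominate those of $A^n(Z)$.

(ii) Under Assumption \ref{H}, the bound follows from (i) applied to $b$ and $-b$. We have $h'*\varphi_n\to h'$ in $L^1_{\rm loc}(\R;C[0,1])$, and jointly continuous functions are dense in this space. The argument of Lemma \ref{lem:conv} therefore shows that
\[
\int_0^T\big|(h'_{\alpha^k_s}*\varphi_{n_k})(Z^k_s)-h'_{\alpha_s}(Z_s)\big|\dd s\longrightarrow0
\]
in probability. By \eqref{key}, $A^{n_k}(Z^k)$ converges uniformly in probability to
\begin{equation}\label{Alimit}
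A(Z)=2I(b,Z)-2\int_0^\cdot h'_{\alpha_s}(Z_s)\dd s .
\end{equation}
The exponential bound upgrades this to convergence in $\cS^p$.

Now let $\alpha$ be a given step process. Choose $\varepsilon>0$ with $\int_{|z|\le\varepsilon}z^2\nu(\mathrm dz)\le1/2$. Split $K_a=K_a^{\le}+K_a^{>}$ according to whether $|z|\le\varepsilon$. The norm of $K_a^\le$ on $L^\infty$ is at most $1/4$, so
\[
w^a=(\tfrac12+K_a^\le)^{-1}b\qquad\text{satisfies}\qquad\|w^a\|_\infty\le4 .
\]
As in \eqref{hprime}, $K_a^>w^a$ has a bounded weak derivative $\ell^a$. Since $(\frac12+K_a)w^a=b+K_a^>w^a$, identity \eqref{ito} shows that, on a grid interval where $\alpha=a$, the increments of $A^n(Z)$ equal those of
\[
I(w^a*\varphi_n,Z)-\int_0^\cdot(\ell^a*\varphi_n)(Z_s)\dd s .
\]
There are finitely many intervals and values of $a$. Thus \eqref{Ibound} gives \eqref{JN} for $A^n(Z)$, and Lemma \ref{lem:conv} gives the convergence.
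\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Fix a step control, or any control if $[b]_\nu<\infty$. Let $X^{n,x}$ be the solution with drift $b_n$. Let $Y$ be a solution for the same control, starting from $y$, with a Borel drift $\bar b$ satisfying $|\bar b|\le1$. Put $\bar A=\int_0^1A^n(Y+\lambda(X^{n,x}-Y))\dd\lambda$. Variation of constants gives
\begin{equation}\label{voc}
X^{n,x}_t-Y_t=e^{\bar A_t}(x-y)+\int_0^te^{\bar A_t-\bar A_s}(b_n-\bar b)(Y_s)\dd s .
\end{equation}
By Lemma \ref{lem:A} and Jensen's inequality, $\sup_{s\le t\le T}e^{\bar A_t-\bar A_s}$ has moments of all orders, bounded uniformly in $n$ and $Y$.

Take $Y=X^{k,x}$ and $\bar b=b_k$. By \eqref{up} and tightness, $(b_n-b_k)(X^{k,x})\to0$ in $L^4(\Omega\times[0,T])$ as $n,k\to\infty$. Hence $X^{n,x}$ converges in $\cS^2$. The drift parts are $2$-Lipschitz in time, so the limit $X^x$ belongs to $\cZ$. By Lemma \ref{lem:conv}, it solves \eqref{sde}. Taking $\bar b=b$ in \eqref{voc} shows that every solution from $x$ is this limit. Taking $\bar b=b_n$ and $Y=X^{n,y}$, and applying Fatou's lemma, gives \eqref{lip}. When $[b]_\nu<\infty$, the constant is independent of the control.

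In cases (i) and (iii), let $\delta_k\to0$. Choose $n_k\to\infty$ so that $X^{n_k,x}$ and $X^{n_k,x+\delta_k}$ are within $\delta_k^2$ of $X^x$ and $X^{x+\delta_k}$ in $\cS^2$. By \eqref{voc}, their difference is $\delta_ke^{\bar A^k}$, where $\bar A^k$ is the corresponding process $\bar A$. By Lemma \ref{lem:conv}, each interpolating process converges to $X^x$ in $\cZ$. Lemma \ref{lem:A}(ii) and dominated convergence in $\lambda$ give $\bar A^k\to A(X^x)$. Thus $\Phi=\exp A(X^x)$. The moment bounds follow from Lemma \ref{lem:A}(ii), and \eqref{formula} follows from \eqref{Alimit}.
\end{proof}

\section{Auxiliary results}

The function $m$ is nondecreasing and $m(r)/r^2$ is nonincreasing. Hence
\begin{equation}\label{kreg}
\tfrac14\kappa_j\le\kappa_{j+1}\le2^{1-\theta}\kappa_j,\qquad\kappa_j\le C2^{j(1-\theta)}.
\end{equation}
Write $\Delta_J=[2^{-J-4},2^{-J+4}]$. Fix a Schwartz function $\psi\ge0$ with $\psi\ge1$ on $[0,1]$ and Fourier support in $[-1/4,1/4]$. For an interval $[y,y+r]$, put $\psi_r(x)=\psi((x-y)/r)$.

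\begin{lemm}[Upper bounds for H\"older drifts]\label{lem:LP}
Let $b\in\cC^\theta$ and $J\ge0$. The following hold with $C$ independent of $J$.
\begin{itemize}
\item[(i)] For all $a,x$ and $\delta,\delta'\in\Delta_J$,
\[
|q_a(x,\delta)-q_a(x,\delta')|\le CV_J|\log(\delta/\delta')|^\theta .
\]
\item[(ii)] The function $Q_J(x)=\sup_{a\in[0,1],\,\delta\in\Delta_J}|q_a(x,\delta)|$ satisfies
\[
\frac1r\int_y^{y+r}Q_J(x)\dd x\le C(V_J+r^{\theta-1}),\qquad y\in\R,\quad 0<r\le1 .
\]
\item[(iii)] If $\sum_j\kappa_j^2<\infty$, then Assumption \ref{H} holds.
\end{itemize}
\end{lemm}

\begin{proof}
Set $d_j=2^{j(1-\theta)}\eta(2^{-j})$. Integrating first in $s$ shows that $\eta(r)\le r\int_r^\infty m(s)s^{-2}\dd s$. Therefore
\[
d_j\le C2^{-j\theta}+\sum_{i<j}2^{-(j-i)\theta}\kappa_i .
\]
Young's convolution inequality and the monotonicity of $\eta$ give
\begin{equation}\label{d}
\sum_{j\le J}d_j^2\le CV_J^2,\qquad d_{J+k}\le C2^{k(1-\theta)}V_J\quad(k\ge0).
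\end{equation}

Use a Littlewood--Paley decomposition $b=\sum_{j\ge0}b^j$; see \cite[Chapter 2]{BCD}. Here $\|b^j\|_\infty+2^{-j}\|(b^j)'\|_\infty\le C2^{-j\theta}$. The Fourier support of $b^j$ lies in $\{2^{j-1}\le|\xi|\le2^{j+1}\}$ for $j\ge1$, and in $[-2,2]$ for $j=0$. The same support property holds for
\[
h_{j,a}=K_ab^j,\qquad f_{j,a}(x)=\int z\big\{b^j(x+az)-b^j(x)\big\}\,\nu(\mathrm dz).
\]
By \eqref{taylor}, $h'_{j,a}=\int_0^af_{j,a'}\dd a'$, and direct estimation gives $\|f_{j,a}\|_\infty\le Cd_j$. Bernstein's inequalities yield
\[
\|h'_{j,a}\|_\infty\le Cd_j,\qquad\|h''_{j,a}\|_\infty\le C2^jd_j,\qquad\|h_{j,a}\|_\infty\le C2^{-j}d_j,
\]
the last for $j\ge1$. Let $q_{j,a}$ be the contribution of $h_{j,a}$ to $q_a$. For $\delta\in\Delta_J$ it follows that
\begin{equation}\label{pieces}
\begin{aligned}
|q_{j,a}+h'_{j,a}|+|\delta\,\partial_\delta q_{j,a}|&\le C2^{j-J}d_j&&(j\le J),\\
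2^{j-J}|q_{j,a}|+|\delta\,\partial_\delta q_{j,a}|&\le Cd_j&&(j>J).
\end{aligned}
\end{equation}
Put $\varepsilon=|\log(\delta/\delta')|$. By \eqref{d} and \eqref{pieces}, the difference in (i) is at most
\[
CV_J\Big(\varepsilon+\sum_{k\ge1}2^{k(1-\theta)}\min(\varepsilon,2^{-k})\Big)\le CV_J\varepsilon^\theta .
\]

The same estimates show that
\[
Q_J(x)\le CV_J+\int_0^1\Big|\sum_{j\le J}f_{j,a}(x)\Big|\dd a .
\]
The terms with $2^j\le1/r$ contribute at most $Cr^{\theta-1}$. For the other terms, the Fourier supports of $\psi_rf_{j,a}$ have bounded overlap. For any finite set $\Lambda$ of such indices, Plancherel's theorem gives
\begin{equation}\label{orth}
\int_y^{y+r}\Big|\sum_{j\in\Lambda}f_{j,a}(x)\Big|^2\dd x\le Cr\sum_{j\in\Lambda}d_j^2 .
\end{equation}
The Cauchy--Schwarz inequality now proves (ii).

If $\sum_j\kappa_j^2<\infty$, then $\sum_jd_j^2<\infty$. By \eqref{orth} with $r=1$, the series $\sum_jf_{j,a}(x)$ converges in $L^2([0,1]\times[y,y+1])$, uniformly in $y$. Hence $\sum_jh'_{j,\cdot}$ converges in $L^1([y,y+1];C[0,1])$, uniformly in $y$. This proves (iii).
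\end{proof}

The next lemma uses the classical moment method for lacunary series \cite[Chapter V]{Zy}.

\begin{lemm}[A drift attaining the bound]\label{lem:lac}
Suppose that $\sum_j\kappa_j^2=\infty$. There are $b\in\cC^\theta$ with $|b|\le1/2$ and $c_1>0$ such that, for all sufficiently large $J$ and with $r=1/V_J$,
\[
\big|\{x\in[y,y+r]:q_1(x,\delta)\ge2c_1V_J\}\big|\ge c_1r,\qquad y\in\R,\quad\delta\in\Delta_J .
\]
\end{lemm}

\begin{proof}
The average of $1-\cos(\xi z)$ over $\xi\in[2^j,2^{j+1}]$ is at least $c\min(1,4^jz^2)$. By \eqref{symbol}, there is $\xi_j\in[2^j,2^{j+1}]$ with $|\widehat k(\xi_j)|\ge c\,m(2^{-j})$. In this proof, sums run over $j\in\{0,3,6,\dots\}$, so consecutive frequencies have ratio at least $4$. Define
\[
b(x)=c_0\operatorname{Re}\sum_j\frac{\kappa_j}{\xi_j\,\widehat k(\xi_j)}\,e^{i\xi_jx}.
\]
The coefficients are $O(2^{-j\theta})$. Thus $b$ is $\theta$-H\"older, and $|b|\le1/2$ for small $c_0>0$. We have $h_1(x)=c_0\sum_j\kappa_j\xi_j^{-1}\cos(\xi_jx)$, and so
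\[
q_1(x,\delta)=\sum_je_j\sin\big(\xi_j(x+\delta/2)\big),\qquad e_j=c_0\kappa_j\,\frac{\sin(\xi_j\delta/2)}{\xi_j\delta/2}.
\]
All estimates below are uniform in $y$ and $\delta\in\Delta_J$. For $j\le J-5$ we have $e_j\ge c_0\kappa_j/2$, and for every $j$ we have $|e_j|\le C\kappa_j\min(1,2^{J-j})$. By \eqref{kreg} and $V_J\to\infty$, it follows that $\sum_je_j^2\asymp V_J^2$ for large $J$.

The terms with $\xi_j\le V_J^{1+\theta}$ satisfy $\sum|e_j|\le CV_J^{1-\theta^2}=o(V_J)$. Let $S$ be the sum of the other terms. Its squared coefficients still have sum comparable to $V_J^2$. Its $i$-th frequency exceeds $4^{i-1}V_J^\theta/r$. Writing $\langle\cdot\rangle$ for the average on $[y,y+r]$ and integrating term by term, we obtain
\[
\langle S\rangle=o(V_J),\qquad\langle S^2\rangle=\frac12\sum_{\xi_j>V_J^{1+\theta}}e_j^2+o(V_J^2)\asymp V_J^2 .
\]
A signed sum of four frequencies of $S$ either cancels in pairs or has modulus at least one quarter of the largest uncancelled frequency. In the latter case it lies outside the Fourier support of $\psi_r$. Therefore
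\[
\langle S^4\rangle\le\frac1r\int_\R\psi_rS^4\dd x\le C\Big(\sum_je_j^2\Big)^2\le CV_J^4 .
\]
H\"older's inequality gives $\langle|S|\rangle\ge\langle S^2\rangle^{3/2}\langle S^4\rangle^{-1/2}\ge cV_J$. Since $\langle S\rangle=o(V_J)$, also $\langle S^+\rangle\ge cV_J$ for large $J$. By the Paley--Zygmund inequality, $S\ge cV_J/2$ on a fixed proportion of the interval. As $q_1-S=o(V_J)$ uniformly, the result follows.
\end{proof}

\end{document}
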